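# Exact rates of convergence for a class of approximate interpolation neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximate interpolation networks with normalized exponential activation functions introduced by Cao, Zhang and He. Their Jackson-type inequalities, proved for $d=1,2$, give the order $m^{-1/d}$ for smooth functions of $d$ variables and $m$ neurons. We prove a second order inequality for every dimension and every value of the parameter, and we determine the best order these networks can reach on the Hölder class of smoothness $1<s\le2$. It is $m^{-s(d+2)/(d(d+1+s))}$ if the nodes are prescribed in advance, and $m^{-3s/(3d+s-1)}$ if they may depend on the target function. Prescribed nodes confined to the domain give exactly $m^{-1/d}$. The lower bounds hold for all node systems and all parameters.

*Keywords:* Neural networks; Approximate interpolation; Jackson inequality; Lower bound; Free nodes

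## 1. Background and motivation

We first fix notation. Let $Q=\prod_{i=1}^d[a_i,b_i]$ be a box in $\mathbb R^d$ and $\|\cdot\|$ the maximum norm on $Q$. We write $x^{(i)}$ for the coordinates of $x$, $|x|$ for its Euclidean norm, and $B(x,r)$ for a closed ball. The first and second moduli of smoothness on $Q$ are $\omega$ and $\omega_2$. For $1<s\le 2$ put $\alpha=s-1$ and
$$\mathcal H^s=\{f\in C^1(\mathbb R^d):\ |\nabla f|\le1,\ |\nabla f(x)-\nabla f(y)|\le|x-y|^{\alpha}\}.$$
Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $d,s,Q$.

Given a set $X=\{x_1,\dots,x_m\}$ of distinct nodes and a parameter $A>0$, the *approximate interpolation network* of [1] with $m$ neurons is
$$N_af(x)=\sum_{j=1}^m f(x_j)g_j(x),\qquad g_j(x)=\frac{e^{-A|x-x_j|}}{D(x)},\qquad D(x)=\sum_{i=1}^m e^{-A|x-x_i|}.$$

For the uniform grid with $n+1$ nodes on an interval, Cao, Zhang and He [1, Theorem 3] proved
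$$\|f-N_af\|\le2\omega\Big(f,\frac{b_1-a_1}{n}\Big)+2ne^{-n}\|f\|\qquad\text{if } A>\frac{n^2}{b_1-a_1}.\tag{1}$$
Their Theorem 4 is the analogue on a rectangle, with the constant 4. Cao, Lin and Xu [2] later constructed approximate interpolation networks on metric spaces. The operator $N_a$ is also a scaled Shepard operator. For such operators Senger, Sun and Wu [3] obtained the bound $C\omega(f,m^{-1/d})$ in every dimension, with quasi-uniform nodes and a kernel scaled to their spacing. Neither (1) nor this bound goes beyond the order $m^{-1/d}$, however smooth $f$ is. This suggests two problems.

**Problem 1** (Prescribed nodes). What is the best order of convergence of $N_a$ on $\mathcal H^s$, over all $X$ and $A$?

**Problem 2** (Adapted nodes). What is the best order if $X$ and $A$ may depend on $f$?

We solve both, and some of our tools are borrowed. Estimating a lattice quasi-interpolant by Poisson summation is standard; see Maz'ya and Schmidt [4]. So is taking the kernel wider than the mesh; see Wu and Liu [5]. The loss of accuracy of kernel averages at a boundary, and its removal by reflection, are familiar in statistics [6]. The idea of aligning the approximant with $\nabla f$ appears in the work of Davydov [7] and Davydov, Kozynenko and Skorokhodov [8], where piecewise constants on $m$ convex cells reach the order $m^{-2/(d+1)}$. To our knowledge, the lower bounds and the adapted construction below are new.

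Section 2 describes the results. Section 3 proves the Jackson-type inequality, and Section 4 shows that the resulting orders are optimal. Sections 5 and 6 give the upper and lower bounds for adapted nodes. An example and conclusions follow.

## 2. The main results

Taking infima over all $A>0$ and all $X\subset\mathbb R^d$ with at most $m$ points, define
$$E_m=\inf_{X,A}\ \sup_{f\in\mathcal H^s}\|f-N_af\|,\qquad E_m^{\rm ad}=\sup_{f\in\mathcal H^s}\ \inf_{X,A}\|f-N_af\|.$$
Let $E_m^{\rm in}$ be defined like $E_m$, with the restriction $X\subset Q$.

**Main Theorem.** *For every $d\ge1$ and $1<s\le2$,*
$$E_m^{\rm in}\asymp m^{-\frac1d},\qquad E_m\asymp m^{-\frac{s(d+2)}{d(d+1+s)}},\qquad E_m^{\rm ad}\asymp m^{-\frac{3s}{3d+s-1}}.$$

Table 1. Exponents of $1/m$ for $s=2$.

| $d$ | Bounds of [1], [3] | $E_m$ | $E_m^{\rm ad}$ |
|---|---|---|---|
| 1 | 1 | 3/2 | 3/2 |
| 2 | 1/2 | 4/5 | 6/7 |
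| 3 | 1/3 | 5/9 | 3/5 |

The first two upper bounds come from Theorem 1. It shows that the network of [1], on the same grid but with a much smaller $A$, already has the order of $E_m$ outside a thin boundary layer. Theorem 2 gives the matching lower bounds, with no assumption on the spacing of the nodes.

The third order is established by Theorems 3 and 4. The nodes that attain it lie densely on curves which follow the gradient flow of $f$.

All proofs use the first moment
$$\mu(x)=\sum_j(x_j-x)g_j(x)$$
and the functions
$$G(y)=(1+|y|)e^{-|y|},\qquad W(y)=ye^{-|y|}=-\nabla G(y).$$
The Fourier transform of $e^{-a|y|}$ is a constant multiple of $a(a^2+|\xi|^2)^{-(d+1)/2}$. Applying $1-a\partial_a$ at $a=1$ gives
$$\widehat G(\xi)=\gamma_d(1+|\xi|^2)^{-(d+3)/2},\qquad \gamma_d=\int G.\tag{2}$$

We often *rescale*, replacing $X,Q,f,A$ by $AX$, $AQ$, $F=Af(\cdot/A)$, $1$. This multiplies the error and $\mu$ by $A$. When $A=1$ we put $U(x)=\sum_jG(x-x_j)$. Then
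$$\nabla U=D\mu,\qquad U(x)\ge(1+\operatorname{dist}(x,X))D(x),\qquad |\nabla U|\le U,\qquad U(x+y)\le e^{|y|}U(x).\tag{3}$$

## 3. Uniform approximation on grids

**Theorem 1.** *Let $X$ be the uniform grid of $Q$ with $(n+1)^d$ nodes and let $A>0$. Put $\delta=1/n+1/A$ and $\theta=\min\{1,A/n\}$. For all $f\in C(Q)$ and $x\in Q$,*
$$|f(x)-N_af(x)|\le C\omega_2(f,\delta)+C\Big(\theta^{d+2}+e^{-\operatorname{dist}(x,\partial Q)/(2\delta)}\Big)\omega(f,\delta).$$

**Proof.** If $\delta$ exceeds half the shortest side of $Q$, the exponential is at least $c$ and the error is at most $\omega(f,\operatorname{diam}Q)\le C\omega(f,\delta)$. So assume that it does not.

We claim that
$$g_j(x)\le C(n\delta)^{-d}e^{-|x-x_j|/\delta}.$$
If $A\le n$, then $1\le A\delta\le2$. The ball $B(x,C\delta)$ contains at least $c(n\delta)^d$ nodes, so $D(x)\ge c(n\delta)^d$ and the claim follows. If $A>n$, then $n\delta\le2$, and we use $g_j(x)\le e^{-A(|x-x_j|-\operatorname{dist}(x,X))}$ with $A\ge1/\delta$ and $\operatorname{dist}(x,X)\le C\delta$. Summing over the grid gives
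$$\sum_j|x-x_j|^kg_j(x)\le C\delta^k,\qquad k=1,2.\tag{4}$$

Next we show that
$$|\mu(x)|\le C\delta\big(\theta^{d+2}+e^{-\operatorname{dist}(x,\partial Q)/(2\delta)}\big).\tag{5}$$
For $A>n$ this follows from (4). Let $A\le n$, and let $\mathcal L$ be the infinite grid extending $X$. By (2), $\widehat W(0)=0$ and $|\widehat W(\xi)|\le C|\xi|^{-d-2}$. Poisson's formula therefore gives
$$\Big|\sum_{y\in\mathcal L}W(A(y-x))\Big|\le C\theta^{-d}\sum_{k\in\mathbb Z^d\setminus\{0\}}(|k|/\theta)^{-d-2}\le C\theta^{-d}\theta^{d+2}.$$
The points of $\mathcal L\setminus X$ contribute at most $C\theta^{-d}e^{-A\operatorname{dist}(x,\partial Q)/2}$. Since $AD(x)\mu(x)=\sum_jW(A(x_j-x))$ and $D(x)\ge c\theta^{-d}$, we obtain (5).

By the equivalence of $\omega_2$ with the $K$-functional [9], there is $g\in W^2_\infty(Q)$ with
$$\|f-g\|+\delta^2\|\nabla^2g\|\le C\omega_2(f,\delta).$$
For each coordinate vector $e_i$, one of $x\pm\delta e_i$ lies in $Q$. Taylor's formula thus gives $\delta|\nabla g(x)|\le C\omega(f,\delta)$. A second use of Taylor's formula, with (4), yields
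$$|f(x)-N_af(x)|\le2\|f-g\|+|\nabla g(x)||\mu(x)|+C\delta^2\|\nabla^2g\|.$$
Now apply (5). $\square$

In particular $\|f-N_af\|\le C\omega(f,1/n)$ for all $A\ge n$, so $E_m^{\rm in}\le Cm^{-1/d}$.

Now let $f\in\mathcal H^s$ and $A=n^{(d+2)/(d+1+s)}$. Then $\omega_2(f,\delta)\le CA^{-s}$ and $\theta^{d+2}\delta\le2A^{-s}$. Hence
$$|f(x)-N_af(x)|\le Cn^{-\frac{s(d+2)}{d+1+s}}\qquad\text{if }\operatorname{dist}(x,\partial Q)\ge\frac{4\ln A}{A}.\tag{6}$$
Applying this to the concentric box with tripled sides gives the upper bound for $E_m$.

*Remark 1.* No samples outside $Q$ are needed for this order. Extend $f|_Q$ to the tripled box by $f(a_i-t,\cdot)=2f(a_i,\cdot)-f(a_i+t,\cdot)$, and likewise at $b_i$, one coordinate at a time. The gradient remains $\alpha$-Hölder, and the new grid values are linear combinations of the $(n+1)^d$ original ones.

*Remark 2.* There is also an elementary explicit improvement of (1). Let $t$ be the diameter of a grid cell. Then $A(|x-x_j|-t/2)\le\ln(1/g_j)$ and $\sum_j g_j\ln(1/g_j)\le\ln m$, so $\sum_j|x-x_j|g_j\le t/2+(\ln m)/A$. Since $\omega(f,r)\le(1+r/t)\omega(f,t)$, we get $\|f-N_af\|\le2\omega(f,t)$ in every dimension whenever $A\ge2(\ln m)/t$.

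## 4. Lower bounds for prescribed nodes

We need three lemmas. The first shows that $A$ cannot be small.

**Lemma 1.** *Suppose $f\ge0$ on $X$, $f(y)=0$, $f(x)=3\varepsilon>0$, and $|f-N_af|\le\varepsilon$ at $x$ and $y$. Then $2A|x-y|\ge\ln2$.*

**Proof.** Since $g_j(x)\le e^{2A|x-y|}g_j(y)$, we have $2\varepsilon\le N_af(x)\le e^{2A|x-y|}\varepsilon$. $\square$

For $0<r\le1$, an *$r$-bump* is a smooth real function $\phi$ supported in $B(0,r)$ with $|\partial^\nu\phi|\le r^{-|\nu|}$ for $|\nu|\le d+3$.

**Lemma 2.** *Let $A=1$. For each $r$-bump $\phi$ there is $\psi$ with $\int\psi=\gamma_d^{-1}\int\phi$ such that*
$$\sum_j\phi(x_j-z)=\int\psi(y)U(z+y)\,dy\qquad(z\in\mathbb R^d),\tag{7}$$
*and, for $R\ge2$,*
$$\int e^{|y|}|\psi|\le Cr^{-3},\qquad\int|y|e^{|y|}|\psi|\le Cr^{-2},\qquad\int_{|y|>R}e^{|y|}|\psi|\le Cr^dR^{-2}.\tag{8}$$

**Proof.** Put $p=(d+3)/2$ and $\psi=\gamma_d^{-1}(1-\Delta)^p\phi$. By (2), $\psi*G=\phi$, which gives (7) and the value of $\int\psi$. Plancherel's theorem gives $\|\psi\|_{L^2}\le Cr^{-d/2-3}$, so $\int_{|y|\le2r}|\psi|\le Cr^{-3}$.

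For $y$ outside the support of $\phi$,
$$(1-\Delta)^p\phi(y)=\frac1{\Gamma(-p)}\int_0^\infty t^{-p-1}e^{-t}(e^{t\Delta}\phi)(y)\,dt.$$
Indeed, this holds for $\operatorname{Re}p<0$, and both sides are entire in $p$. Inserting the heat kernel shows that $\psi(y)$ is a constant multiple, possibly zero, of the convolution of $\phi$ with $|\cdot|^{-d-3/2}K_{d+3/2}(|\cdot|)$. Here the modified Bessel function $K_{d+3/2}(t)$ is $t^{-1/2}e^{-t}$ times a polynomial of degree $d+1$ in $1/t$. Thus
$$|\psi(y)|\le Cr^d\big(|y|^{-2d-3}+|y|^{-d-2}\big)e^{-|y|}\qquad(|y|\ge2r).$$
Integration gives (8). $\square$

**Lemma 3.** *Let $A=1$. There is $R_0=R_0(d)$ such that, if $B(z,r)$ contains no node, then*
$$\max_{B(z,R_0)}|\mu|\ge c\,r\min\{1,r\}^{d+1}.$$

**Proof.** Let $\rho=\min\{1,r\}$ and $\sigma=\max_{B(z,R_0)}|\nabla U|/U$. Take a $\rho$-bump with integral $c\rho^d$. The left side of (7) vanishes, so by (3) and (8),
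$$c\rho^dU(z)\le\int|\psi(y)|\,|U(z+y)-U(z)|\,dy\le C\big(\sigma\rho^{-2}+\rho^dR_0^{-2}\big)U(z).$$
For a large fixed $R_0$ this gives $\sigma\ge c\rho^{d+2}$. On $B(z,R_0)$ we have $1+\operatorname{dist}(x,X)\ge\max\{1,r\}/R_0$. By (3), $\max|\mu|\ge\sigma\max\{1,r\}/R_0$, as required. $\square$

**Theorem 2.** *We have $E_m\ge c\,m^{-\frac{s(d+2)}{d(d+1+s)}}$ and $E_m^{\rm in}\ge c\,m^{-1/d}$.*

**Proof.** Suppose that $\|f-N_af\|\le\varepsilon$ for all $f\in\mathcal H^s$. We may assume that $\varepsilon$ is smaller than a suitable constant. The coordinate functions belong to $\mathcal H^s$, so $|\mu|\le\sqrt d\,\varepsilon$ on $Q$. Lemma 1, applied to
$$f(x)=\int_0^{(x^{(1)}-a_1)_+}\min\{t^\alpha,1\}\,dt,$$
gives $A\ge c\varepsilon^{-1/s}$.

Let $Q'$ be the concentric box with halved sides. Comparing volumes, we find $z\in Q'$ such that $B(z,r)$ contains no node, where $r=cm^{-1/d}$. As $\varepsilon$ is small, $B(z,R_0/A)\subset Q$. After rescaling, Lemma 3 gives
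$$\varepsilon\ge c\,r\min\{1,Ar\}^{d+1}.\tag{9}$$
Hence $\varepsilon\ge cr$ or $\varepsilon^{(d+1+s)/s}\ge cr^{d+2}$. Either alternative proves the first bound.

If $X\subset Q$, Lemma 1 also applies to $x^{(1)}-a_1$ and gives $A\ge c/\varepsilon$. Then (9) gives $\varepsilon\ge cr$. $\square$

*Remark 3.* For $s=2$ the proof works with the coordinate functions and $(1+(x^{(1)}-a_1)^2)^{1/2}-1$ alone. So no further smoothness improves the order $m^{-2(d+2)/(d(d+3))}$ for prescribed nodes.

## 5. Construction of networks with adapted nodes

To first order the error is $\nabla f\cdot\mu$, so for a given $f$ only one component of $\mu$ must be small. We place the nodes on curves that nearly follow the gradient flow. The curves split and merge so that they remain evenly spread. Write $\langle u\rangle_I$ for the mean of $u$ over a segment $I$.

**Lemma 4.** *Let $V:\mathbb R^d\to\mathbb R^d$ be 1-Lipschitz. There is a countable family of segments $I$, possibly repeated or degenerate, with the following properties.*

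(a) *Each segment has length at most $C$, each unit ball meets at most $C$ segments, and each point is within distance $C$ of a segment.*

(b) *For every $x$, $\ \big|\sum_I\langle V\cdot W(\cdot-x)\rangle_I\big|\le C$.*

**Proof.** Let $\Phi_t$ be the flow of $V$ and $\sigma=1+|V|$. By Gronwall's inequality and the Lipschitz condition,
$$|\Phi_tx-\Phi_ty|\le e^{|t|}|x-y|,\quad\sigma(\Phi_tx)\le e^{|t|}\sigma(x),\quad\sigma(y)\le(1+|x-y|)\sigma(x).$$

*Vertices.* Choose a maximal set $P$ for which the arcs $\{\Phi_tp:|t|\le1\}$, $p\in P$, have mutual distances at least 1. By maximality, for every $y$ there are $q\in P$ and $|t|,|t'|\le1$ with
$$|\Phi_ty-\Phi_{t'}q|<1.\tag{10}$$
For every $x$ and $R$ we also have
$$\#\{p\in P:\ |\Phi_tp-x|\le R\text{ for some }|t|\le R\}\le C(R,d).\tag{11}$$
To see this, write $t=k+\tau$ with $k\in\mathbb Z$ and $0\le\tau<1$. For fixed $k$, the points $\Phi_\tau p$ are 1-separated and lie in $B(\Phi_{-k}x,Re^{R+1})$.

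*Edges.* Call $(p,q)\in P\times P$ an edge if $|\Phi_Tp-q|\le e^7$ for some $T\in[4,8]$, and fix one such $T$ for each edge. By (10) with $y=\Phi_{\pm6}p$, the outdegree $\deg^+p$ and the indegree $\deg^-p$ are at least 1. By (11) they are at most $C$. Join $p$ to $q$ by
$$\gamma(t)=\Phi_tp+\frac tT(q-\Phi_Tp),\qquad0\le t\le T.$$
Then $|\gamma'-V(\gamma)|\le C$ and $\sigma(\gamma(t))\asymp\sigma(p)$.

*Segments.* On each edge let $w$ be the affine function with
$$w(0)=\frac{\sigma(p)}{\deg^+p}+\tau,\qquad w(T)=\frac{\sigma(q)}{\deg^-q}+\tau,$$
where $\tau\in[0,1]$ is chosen so that $J=\int_0^Tw$ is an integer. Then $w\asymp\sigma(p)$ and $|w'|\le C\sigma(p)$. Define $t_k$ by $\int_0^{t_k}w=k$, and put
$$y_k=\gamma(t_k),\qquad I_k=[y_k,y_{k+1}],\qquad w_k=(t_{k+1}-t_k)^{-1}.$$
Our family consists of the segments $I_k$, $0\le k<J$, of all edges. The number $w_k$ is the mean of $w$ on $[t_k,t_{k+1}]$, so $w_k\asymp\sigma(p)$ and the corresponding arc of $\gamma$ has length at most $C$. It follows that
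$$|w-w_k|\le C\ \text{ on }[t_k,t_{k+1}],\qquad|w_k(y_{k+1}-y_k)-V|\le C\ \text{ on }I_k.\tag{12}$$

*Proof of* (a). By (10) with $y=\Phi_{-2}x$, each $x$ is within $e^3$ of some $\Phi_tp$ with $p\in P$ and $0\le t\le4$. Hence it is within $C$ of a segment.

By (11), a ball of fixed radius meets boundedly many curves. It remains to see that each curve has boundedly many $y_k$ in that ball. If $\sigma(p)$ is below a fixed large constant, then $J\le C$. Otherwise the inequalities
$$|\gamma'(t)-V(\gamma(t'))|\le C+C\sigma(p)|t-t'|,\qquad |V(\gamma(t'))|\ge c\sigma(p)-1$$
give $|\gamma(t)-\gamma(t')|\ge c\sigma(p)|t-t'|$ for $|t-t'|\le c$. So within each time interval of length $c$ the points $y_k$ are $c$-separated, and $[0,T]$ is covered by boundedly many such intervals.

*Proof of* (b). Let $G_x=G(\cdot-x)$, so that $\nabla G_x=-W(\cdot-x)$. By (12),
$$\langle V\cdot\nabla G_x\rangle_{I_k}=w_k\big(G_x(y_{k+1})-G_x(y_k)\big)+O\big(e^{-\operatorname{dist}(x,I_k)/2}\big).$$
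Summing by parts and using (12) again, we see that one edge contributes
$$\frac{\sigma(q)G_x(q)}{\deg^-q}-\frac{\sigma(p)G_x(p)}{\deg^+p}+O\Big(\sum_ke^{-\operatorname{dist}(x,I_k)/2}\Big).$$
Summed over all edges, each of the two fractions gives the convergent series $\sum_{p\in P}\sigma(p)G_x(p)$, so they cancel. The remainders total $O(1)$ by (a). $\square$

Divide a segment $I$ into $M$ equal parts, and let $Y_I$ be the list of the $2M$ nodes of the composite two-point Gauss rule. This rule has equal weights, which is what the network requires.

**Lemma 5.** *If $I$ has length at most $C$, then*
$$\Big|\frac1{2M}\sum_{y\in Y_I}W(y-x)-\langle W(\cdot-x)\rangle_I\Big|\le CM^{-3}e^{-\operatorname{dist}(x,I)/2}.$$

**Proof.** Take $x=0$. By continuity, working in $\mathbb R^{d+1}$ if necessary, we may assume that $I$ lies on a line at distance $\rho>0$ from $0$. The rule is exact for quadratics. By Peano's theorem, the error is at most $CM^{-3}\int_I|W'''|$, with derivatives taken in arc length.

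For $|y|\ge1$ we have $|W'''|\le Ce^{-|y|/2}$. For $|y|\le1$ write
$$W(y)=y\cosh|y|-y|y|\,\frac{\sinh|y|}{|y|}.$$
The two hyperbolic factors are smooth, and $y|y|$ has bounded derivatives up to order two. On the line, $|y|=(\rho^2+t^2)^{1/2}$, and $|(y|y|)'''|\le6\rho^2(\rho^2+t^2)^{-3/2}$. The integral of this bound over $\mathbb R$ is 12. $\square$

**Theorem 3.** *For every $f\in\mathcal H^s$ and $A\ge2$ there is a set of at most $CA^{d+\alpha/3}$ nodes, all within $C(\ln A)/A$ of $Q$, for which $\|f-N_af\|\le CA^{-s}$. Consequently $E_m^{\rm ad}\le Cm^{-3s/(3d+s-1)}$.*

**Proof.** Rescale, and put $\eta=A^{-\alpha}$. Then $|\nabla F(x)-\nabla F(y)|\le\eta|x-y|^\alpha$. Mollifying $\nabla F$ at unit scale gives a field $v$ with $|v|\le1$, $|v-\nabla F|\le\eta$ and Lipschitz constant at most $C_1\eta$. In particular,
$$F(y)-F(x)=v(x)\cdot(y-x)+O\big(\eta(1+|y-x|^2)\big).$$
Apply Lemma 4 to $V=v/(C_1\eta)$. Take $M=\lceil\eta^{-1/3}\rceil$, and let $Y$ be the union of the lists $Y_I$, counted with multiplicity. Lemmas 4 and 5 give
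$$\begin{aligned}\frac1{2M}\sum_{y\in Y}(F(y)-F(x))e^{-|y-x|}&=\sum_I\langle v(x)\cdot W(\cdot-x)\rangle_I+O(\eta)\\&=\sum_I\langle v\cdot W(\cdot-x)\rangle_I+O(\eta)=O(\eta).\end{aligned}$$

Keep only the segments within $C+2\ln A$ of $AQ$. There are $O(A^d)$ of them, carrying $O(A^dM)$ nodes. For $x\in AQ$ the discarded terms total $O(1/A)=O(\eta)$, because $F$ is 1-Lipschitz. The retained nodes satisfy $D(x)\ge cM$ by Lemma 4(a). Hence $|F-N_aF|\le C\eta$ on $AQ$.

A sufficiently small perturbation makes the nodes distinct and preserves this estimate. Scaling back gives the error $C\eta/A=CA^{-s}$. $\square$

## 6. The lower bound for adapted nodes

We first show that if one component of $\mu$ is small, then every node has many neighbours.

**Lemma 6.** *Let $A=1$, and suppose $|\mu^{(1)}|\le\eta$ on $B(z,R)$, where $R\ge\max\{2,\eta^{-1/2}\}$. Then:*

(a) *$\big|\sum_j\partial_1\phi(x_j-z)\big|\le C\eta r^{-3}U(z)$ for every $r$-bump $\phi$;*

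(b) *if $z$ is a node, then $U(z)\ge c\eta^{-1/3}$.*

**Proof.** For (a), differentiate (7) in $z^{(1)}$. Use $|\partial_1U|\le\eta U$ on $B(z,R)$ and $|\partial_1U|\le U$ elsewhere, and apply (3) and (8).

For (b) we may assume $\eta\le1$, since $U(z)\ge1$. Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, with $\chi(0)=1$ and support in $|t|\le1/(2\sqrt d)$. Put
$$P_r(y)=\frac1r\prod_{i=1}^d\chi(y^{(i)}/r),\qquad\phi_r(y)=\Big(\int_{y^{(1)}/(2r)}^{y^{(1)}/r}\chi\Big)\prod_{i=2}^d\chi(y^{(i)}/r).$$
Then $P_r-P_{2r}\le\partial_1\phi_r$, and $\phi_r$ is a fixed multiple of an $r$-bump. Apply (a) for $r=2^{-k},\dots,1/2$ and use $P_1\le CG$. This gives
$$2^k\le\sum_jP_{2^{-k}}(x_j-z)\le C(1+\eta8^k)U(z).$$
Choose $2^k\asymp\eta^{-1/3}$. $\square$

We now define the target functions. Let $Z(x)=C_0\sum_{i=1}^d2^i\cos x^{(i)}$. On any line, $Z$ is a trigonometric sum in which some nonzero frequency occurs. Its coefficient does not vanish, because the largest weight $2^i$ contributing to it exceeds the sum of the others. So $Z$ is constant on no nondegenerate segment. By periodicity and compactness, we can fix $C_0$ so that the oscillation of $Z$ on every unit segment is at least 5.

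Fix a bounded function $f_0\ge0$ of $x^{(1)}$ alone, with bounded $\alpha$-Hölder derivative. We require it to equal $(x^{(1)}-a_1)^s$ for small $x^{(1)}-a_1\ge0$, and to equal $x^{(1)}-a_1$ on the half-size box $Q'$. For $0<\lambda\le1$ put
$$f_\lambda(x)=f_0(x)+\lambda^sZ(x/\lambda).$$
Then $f_\lambda/C\in\mathcal H^s$, with $C$ independent of $\lambda$.

**Theorem 4.** *There is $\kappa>0$ such that, for all sufficiently small $\lambda$, every network with $\|f_\lambda-N_af_\lambda\|\le\lambda^s$ has more than $\kappa\lambda^{-d-\alpha/3}$ nodes. Consequently $E_m^{\rm ad}\ge cm^{-3s/(3d+s-1)}$.*

**Proof.** Put $M=\lambda^{-\alpha/3}$. Suppose such a network has $m\le\kappa M\lambda^{-d}$ nodes, where $\kappa\le1$. Constants below do not depend on $\kappa$ or $\lambda$, and $\lambda$ is always taken small. We shall find a large ball without nodes, and then show that the network cannot follow the oscillations of $f_\lambda$ inside it.

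*Step 1: normalization.* We have $\|f_0-N_af_0\|\le C\lambda^s$, so Lemma 1 gives
$$\Lambda:=A\lambda\ge c.$$
Fix a ball $B(z_0,9\varrho)\subset Q'$. By the weak type $(1,1)$ maximal inequality for the counting measure of $X$, there is $z\in B(z_0,\varrho)$ with $\#(X\cap B(z,r))\le Cmr^d$ for all $r>0$.

Move $z$ to the origin, rescale, and subtract a constant from the target. Put
$$\eta=A\lambda^s=\Lambda\lambda^\alpha,\qquad R=A\varrho=\varrho\Lambda/\lambda.$$
The parameter is now 1, and $|F|\le CR$ everywhere. With $Z$ replaced by a translate,
$$F(x)=x^{(1)}+\eta Z(x/\Lambda),\qquad|F(x)-N_aF(x)|\le\eta\qquad(|x|\le8R),\tag{13}$$
$$\#(X\cap B(0,r))\le C\kappa M(r/\Lambda)^d\le CMr^d\qquad(r>0).\tag{14}$$
The numbers $\xi_j=F(x_j)-x_j^{(1)}$ satisfy $|\xi_j|\le C\eta$ if $|x_j|\le8R$, and $|\xi_j|\le C|x_j|$ otherwise. We shall use repeatedly that $R\ge c/\lambda$, $\eta\ge c\lambda$ and $m\le\lambda^{-d-1}$.

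Let $x_*$ be a node nearest to $0$. By (14), $x_*\neq0$. Put
$$H=|x_*|,\qquad h=H/\Lambda,\qquad\beta=\frac{\alpha}{12d},\qquad k=\min\{h,\lambda^{-\beta}\},\qquad L=k\Lambda.$$
Then $L\le H$ and $L,\Lambda\le R/2$. We distinguish **Case a**, $h>\lambda^{-\beta}$, from **Case b**, $h\le\lambda^{-\beta}$. In Case b we have $k=h$ and $L=H$.

*Step 2: the empty ball is large.* Assume Case b. If $|x|\le2R$ and $|x_j|>8R$, comparison with $x_*$ gives $g_j(x)\le e^{-|x_j|/4}$. These nodes contribute at most $Cme^{-R}\le\eta$ to $\sum_j|\xi_j|g_j(x)$. Since $\mu^{(1)}=N_aF-x^{(1)}-\sum_j\xi_jg_j$, it follows that
$$|\mu^{(1)}|\le C_2\eta\quad\text{on }B(0,2R).\tag{15}$$

Put $\tau=2\ln(4m)+4C_2\eta$, so that $\tau\le R$. Let $x_i\in B(0,R)$ be a node and $x=x_i+\tau e_1$. Nodes with $|x_j-x|>2\tau$ satisfy $g_j(x)\le e^{-|x_j-x|/2}$. Summing over these nodes,
$$\sum|x_j-x|g_j(x)\le2\tau me^{-\tau}\le\tau/8,\qquad\sum g_j(x)\le1/16.$$
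If all remaining nodes had $x_j^{(1)}\le x^{(1)}-\tau/2$, we would get $\mu^{(1)}(x)\le-15\tau/32+\tau/8<-C_2\eta$, contrary to (15). Thus some node satisfies
$$|x_j-x_i|\le3\tau,\qquad x_j^{(1)}>x_i^{(1)}+\tau/2.$$

Iterating from $x_*$, we find at least $\Lambda/(3\tau)$ nodes in $B(x_*,\Lambda)$. By (14),
$$\Lambda\le CM(1+h)^d\tau\le C\lambda^{-5\alpha/12}\big(\ln(1/\lambda)+\Lambda\lambda^\alpha\big).$$
Hence $\Lambda\le\lambda^{-\alpha/2}$, that is, $\Lambda\eta\le1$.

Lemma 6(b) gives $U(x_*)\ge cM\Lambda^{-1/3}$. By (3), (15) and $\Lambda\eta\le1$, we have $U(x_*+te_1)\ge cU(x_*)$ for $0\le t\le\Lambda$. Using $G(y)\le2e^{-|y|/2}$ and (14), we obtain
$$cM\Lambda^{2/3}\le\int_0^\Lambda U(x_*+te_1)\,dt\le C\sum_je^{-(|x_j|-H-\Lambda)_+/4}\le C\kappa M(1+h)^d.\tag{16}$$

In particular $(1+h)^d\ge c/\kappa$. So *in both cases $k$ exceeds any prescribed constant once $\kappa$ and $\lambda$ are small enough*. We may assume $k\ge2$ and $L\ge4$.

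In Case b, (16) also gives $\Lambda\le k^C$. The Cauchy–Schwarz inequality and (14) give
$$U(x_*)^2\le D(x_*)\sum_j(1+|x_j-x_*|)^2e^{-|x_j-x_*|}\le CMH^dD(x_*).$$
Therefore
$$H\le k^C,\qquad D(x_*)\ge Mk^{-C}\qquad\text{in Case b}.\tag{17}$$

*Step 3: analytic continuation along a ray.* Let $u=x_*/H$ and $t_0=L/4$. For $H_0\ge L/2$ and $|w|\ge H_0$, put
$$r(t,w)=|w-tu|,\qquad\ell(t,w)=r(t,w)-(H_0-t).$$
The function $q(t)=r(t,w)^2-(H_0-t)^2$ is affine, and it is nonnegative on $[0,L/2]$. So for complex $t$ with $|t-t_0|\le\zeta L$,
$$q(t)=q(t_0)(1+O(\zeta)),\qquad H_0-t=(H_0-t_0)(1+O(\zeta)).$$
If $\zeta$ is below an absolute constant, then $r=(q+(H_0-t)^2)^{1/2}$ and $\ell=q/(r+H_0-t)$ continue analytically to this disc. There they satisfy
$$|r(t,w)|\asymp|w|,\qquad\ell(t,w)=\ell(t_0,w)(1+O(\zeta)),\qquad\operatorname{Re}\ell(t,w)\ge\tfrac12(|w|-H_0).\tag{18}$$

Take $H_0=H$, and put $\ell_j(t)=\ell(t,x_j)$, $\tau_j=\ell_j(t_0)$ and $S(t)=\sum_je^{-\ell_j(t)}$. Then $g_j(tu)=e^{-\ell_j(t)}/S(t)$ for real $t$. Moreover $|x_j|-H\le\tau_j\le|x_j-x_*|$, so $S(t_0)\ge D(x_*)\ge1$. It follows that
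$$\sum_je^{-\tau_j/4}\le k^{C_3}S(t_0).$$
Indeed, in Case a the sum is at most $m\le k^C$. In Case b it is at most $CMH^d$, and (17) applies.

Put $T=4\ln(4k^{C_3})$. By (18) we can choose $\zeta=c/\ln k$ so that $|\ell_j(t)-\tau_j|\le\tau_j/(5T)$ on the disc $\mathbb D=\{|t-t_0|\le\zeta L\}$. Then $|e^{-\ell_j(t)}-e^{-\tau_j}|$ is at most $e^{-\tau_j}/4$ if $\tau_j\le T$, and at most $e^{-T/4}e^{-\tau_j/4}$ otherwise. These differences sum to at most $S(t_0)/2$. Hence, on $\mathbb D$,
$$|S(t)|\ge S(t_0)/2,\qquad\sum_j|e^{-\ell_j(t)}/S(t)|\le3.\tag{19}$$
In particular, the function
$$\mathcal E(t)=\eta^{-1}\big(N_aF(tu)-tu^{(1)}\big)$$
continues analytically to $\mathbb D$.

*Step 4: the bound $|\mathcal E|\le k^C$ on $\mathbb D$.* In Case a, (19) gives $|\mathcal E|\le CR/\eta\le C\lambda^{-s}\le k^C$.

In Case b put $\Psi_t(w)=(1+r(t,w))e^{H-t-r(t,w)}$. Since $\nabla G=-W$,
$$\eta S(t)\mathcal E(t)=\sum_j\xi_je^{-\ell_j(t)}-\sum_j\partial_1\Psi_t(x_j).\tag{20}$$
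This holds for real $t\in\mathbb D$, and hence on all of $\mathbb D$. Note also that
$$e^{-(|w|-H)/4}\le e^{-R/8}\le\eta\qquad\text{if }|w|>R.\tag{21}$$
By (14), (18) and (21), the first sum in (20) has modulus at most
$$C\eta\sum_j|x_j|e^{-(|x_j|-H)/4}\le C\eta MH^{d+1}.$$

For the second sum, use (18) with $H_0=H-2$ and the formula $r^2=\sum_i(w^{(i)}-tu^{(i)})^2$. For $|w|\ge H-2$, all $w$-derivatives of $\Psi_t$ of order at most $d+3$ are bounded by $C|w|e^{-(|w|-H)/2}$.

Take a smooth partition of unity $\pi(\cdot-y)$, $y\in d^{-1/2}\mathbb Z^d$, with $\pi$ supported in $B(0,1)$. Split $\Psi_t$ into the pieces $\pi(\cdot-y)\Psi_t$. Only those with $|y|\ge H-1$ can contribute. The real and imaginary parts of such a piece are $C|y|e^{-(|y|-H)/2}$ times translated 1-bumps, and $U(y)\le CM|y|^d$ by (14).

If $|y|\le R$, then (15) and Lemma 6(a) bound the contribution of the piece by
$$C\eta M|y|^{d+1}e^{-(|y|-H)/2}.$$
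If $|y|>R$, the same bound without $\eta$ follows from (14), and (21) restores the factor $\eta$ at the cost of half the exponent. Summing over $y$ gives at most $C\eta MH^{2d+1}$. Now (17), (19) and (20) yield $|\mathcal E|\le k^C$.

*Step 5: the contradiction.* By Cauchy's estimates, a Taylor polynomial $\Pi$ of $\mathcal E$ of degree at most $C\ln k$ approximates $\mathcal E$ within 1 on the real interval $|t-t_0|\le\zeta L/2$. By (13),
$$|\Pi(t)-Z(tu/\Lambda)|\le2$$
on this interval, whose length is $\zeta k\Lambda$. The oscillation of $\Pi$ on each subinterval of length $\Lambda$ is thus at least 1, so its total variation is at least $\lfloor\zeta k\rfloor$.

On the other hand, the variation of a real polynomial on an interval is at most twice its degree times its maximum modulus there. For $\Pi$ this is at most $C\ln k$. Hence $k\le C(\ln k)^2$, which contradicts Step 2 when $\kappa$ and $\lambda$ are small.

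Finally, given $m$, take $\lambda=c\,m^{-1/(d+\alpha/3)}$ with $c$ small. Then $E_m^{\rm ad}\ge\lambda^s/C$. $\square$

Theorems 1–4 together prove the Main Theorem.

## 7. An example

On the infinite grid $h\mathbb Z\subset\mathbb R$, summing geometric series gives, for $|y|\le h/2$,
$$\mu\Big(\frac h2+y\Big)=\frac h2\,\frac{\tanh Ay}{\tanh(Ah/2)}-y.$$
Its maximum modulus has order $h$ when $Ah\ge1$, and order $A^2h^3$ when $Ah\le1$. This agrees with (5) and (9), and shows why a large parameter gives only first order convergence.

For $f(x)=\sin x$ on $[0,\pi]$, the bound in [1] is $2\pi/n+2ne^{-n}$. With the same nodes and $A=n^{3/4}$, (6) gives $O(n^{-3/2})$ on every compact subinterval of $(0,\pi)$. Remark 1 gives this order on all of $[0,\pi]$ from the same $n+1$ samples.

## 8. Conclusion

We have found the exact order of convergence of the networks $N_a$ on $\mathcal H^s$, $1<s\le2$, in every dimension. The order $m^{-1/d}$ of the earlier Jackson-type inequalities can be exceeded. With prescribed nodes, doing so up to the boundary requires nodes outside the domain, and uniform grids are then optimal. Adapting the nodes to the target improves the order further exactly when $d\ge2$. We have not determined the best constants, nor the order for adapted nodes when $s>2$ or when they are confined to $Q$.
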